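# MATCHING PENNIES SEPARATES DECISION PRESERVATION FROM VALUE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the exponential separation theorem of Anonymous (2027): under arbitrary action-dependent dynamics, best responses to an opponent family can need exponentially fewer abstract states than the values of those responses. The original proof builds a game for the given transition kernel, with one opponent action per task. We show that matching pennies already works, for every kernel. By solving one scalar linear equation at each state, the opponent makes one state bit the best response and another determine the value. A telescoping sum verifies both properties and their stability under perturbation. The argument is self-contained and proves the theorem in full. It also reduces the required number of actions to two per player and enlarges the admissible transition perturbation from order $H^{-2}$ to order $H^{-1}$, where $H$ is the effective horizon.

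## 1 INTRODUCTION

A state abstraction merges states of a Markov game. How many can be merged depends on what must survive: an equilibrium, the best responses to given opponents, or the values of those responses. Theorem 4.1 of *Strategy Completeness as a State-Abstraction Objective for Multi-Agent Markov Games* (Anonymous, 2027) separates these targets. On $\{0,1\}^{m+n_0}$, whatever the dynamics, they can require exactly $1$, $2^{|T|}$, and $2^{m+n_0}$ abstract states, for any non-empty $T\subseteq[m]$.

That proof encodes the tasks in the rewards. It must then check that the rewards are bounded, that the intended actions are optimal, and that the constructed game has a state-independent equilibrium. We encode the tasks in the opponents' mixing probabilities and leave the rewards fixed.

**A Motivating Example.** Let Player 1 receive the matching-pennies reward at every state:

| | $b=0$ | $b=1$ |
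|---|---|---|
| $a=0$ | 1 | 0 |
| $a=1$ | 0 | 1 |

Fair coins form an equilibrium that ignores the state. Suppose that the state $s$ never changes, and let the opponent play the bit $s_j$ with probability $\frac34+\frac{s_k}{6H}$, where $H=(1-\gamma)^{-1}$. The best response is $s_j$, and its value is $\frac34H+\frac16s_k$. So the decision needs bit $j$, while the value needs bit $k$. We show that under any other dynamics, a suitable probability produces the same response and the same value.

**Main Contributions.**

1. **A Short Proof.** We derive the separation, including robustness, from one two-sided inequality and one telescoping sum (Section 4).
2. **A Stronger Statement.** One state-independent reward matrix serves every kernel and discount factor, and any action sets of size at least two are allowed (Theorem 4.1).
3. **Independent Control of Decisions and Values.** The same argument realizes every pair of response and value cardinalities (Proposition 5.1).

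## 2 RELATED WORK

**State Abstraction and the Original Separation.** Li et al. (2006) order MDP abstractions from model-preserving to policy-preserving. Simas (2026) gives a small discounted example in which states share an optimal action but differ in value. The only earlier proof we know of the separation under arbitrary dynamics is Appendix D.1 of Anonymous (2027). We keep its choice of targets (a bit as the response, an affine function of a bit as the value) and its two counting arguments. That proof also makes the rewards of the two focal actions sum to one, a property that matching pennies has from the outset. Table 1 lists what changes.

Table 1: Comparison of the two proofs.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Rewards | Built from $P$ and $\gamma$, then shown to lie in $[0,1]$ | $\mathbf 1\{a=b\}$ |
| Opponent actions | $2m(m+n_0)+1$ | Two suffice |
| Opponents | Constant pure actions | One linear equation per state |
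| Optimality and loss | Deficit calculation, fixed-point lemma, resolvent series | Inequality (4), identity (3) |
| Equilibrium | Added neutral action, Bellman check for each player | Repeat a stage equilibrium |
| Robustness | Separate perturbation bounds for policy values and optimal values | Identity (3) again |
| Perturbations allowed at $\varepsilon=1/64$ | $H\zeta+\gamma H^2\eta\le 1/256$ | $H\zeta+\gamma H\eta/6\le 1/128$ |

**Potential Shaping.** Identity (3) is standard. It underlies reward shaping (Ng et al., 1999) and the performance-difference lemma (Kakade & Langford, 2002), and it appears within the proof of Lemma C.1 of Anonymous (2027). In inverse reinforcement learning, it is known that one can choose the value function freely while keeping the optimal policy, provided one may redesign the *reward* (Cao et al., 2021; Skalse & Abate, 2023).

**Control through an Opponent's Strategy.** Choosing mixing probabilities so that payoffs telescope is the idea behind equalizer and zero-determinant strategies (Boerlijst et al., 1997; Press & Dyson, 2012; McAvoy & Hauert, 2016). McAvoy et al. (2025) and Ueda (2026) study such payoff control in stochastic games. We use a one-sided form of this idea, with equality for one action and a uniform deficit for all others. Mohammadi et al. (2023) study how one agent's policy can force a target best response on another, and show that deciding feasibility is NP-hard in general. Our proof invokes none of these results.

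## 3 PRESERVATION TARGETS

Consider a two-player Markov game with finite state space $\mathcal S$, finite action sets $\mathcal A_i=\{0,1,\dots,|\mathcal A_i|-1\}$ of size at least two, transition kernel $P(\cdot\mid s,a,b)$, and discount factor $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. Player 1 receives $r(s,a,b)\in[0,1]$, and Player 2 receives $1-r(s,a,b)$.

An *opponent* is a stationary policy $q:\mathcal S\to\Delta(\mathcal A_2)$. Write $S_t,A_t,B_t$ for the state and the two actions at time $t$. For a policy $\sigma$ of Player 1, set

$$V^{\sigma,q}(s)=\mathbb E_s\sum_{t\ge0}\gamma^t r(S_t,A_t,B_t),\qquad W^q(s)=\sup_\sigma V^{\sigma,q}(s).$$

The supremum may include history-dependent policies.

**Definition 3.1 (Abstraction Cardinalities, after Anonymous, 2027).** *An abstraction is a map $\phi:\mathcal S\to[K]$, whose fibers are called cells. A stationary policy is $\phi$-abstract if it is constant on each cell. Given an opponent family $\mathcal Q$ and a tolerance $\varepsilon$, each quantity below is the least $K$ for which some $\phi$ has the stated property.*

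- *$K_{\rm equilibrium}$: there is a pair of $\phi$-abstract policies from which neither player can gain more than $\varepsilon$ by deviating, at any initial state.*
- *$K_{\rm BR}(\mathcal Q)$: for each $q\in\mathcal Q$, the best-response loss $\inf_\sigma\|W^q-V^{\sigma,q}\|_\infty$, taken over $\phi$-abstract $\sigma$, is at most $\varepsilon$.*
- *$K_{\rm value}(\mathcal Q)$: for each $q\in\mathcal Q$, some decoder $v_q:[K]\to\mathbb R$ satisfies $\|W^q-v_q\circ\phi\|_\infty\le\varepsilon$.*

## 4 EXPONENTIAL SEPARATION IN MATCHING PENNIES

**Theorem 4.1 (Separation with Fixed Rewards).** *Let $m\ge1$, $n_0\ge0$, and $\gamma\in(0,1)$. Let $P$ be any joint-action kernel on $\mathcal S=\{0,1\}^{m+n_0}$, and let $r(s,a,b)=\mathbf 1\{a=b\}$. There are opponents $q_{jk}$ such that, for every non-empty $T\subseteq[m]$, the family $\mathcal Q_T=\{q_{jk}:j\in T,\ k\in[m+n_0]\}$ satisfies*

$$K_{\rm equilibrium}=1,\qquad K_{\rm BR}(\mathcal Q_T)=2^{|T|},\qquad K_{\rm value}(\mathcal Q_T)=2^{m+n_0}\tag{1}$$

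*at every tolerance $0\le\varepsilon<\frac1{12}$.*

*Suppose further that each reward is changed by at most $\zeta$, and each transition distribution by at most $\eta$ in total variation. Put $e=H(\zeta+\gamma\eta/6)$. Then (1) holds in the perturbed game, for the same opponents, whenever $2e\le\varepsilon<\frac1{12}-2e$.*

Taking $\varepsilon=1/64$ and $e\le1/128$ gives Theorem 4.1 of Anonymous (2027), including every perturbation covered by its proof.

*Proof.*

**A Telescoping Identity.** For a function $U:\mathcal S\to\mathbb R$, define

$$g(s,a,b)=U(s)-r(s,a,b)-\gamma\,\mathbb E[U(s')\mid s,a,b],\tag{2}$$

where $s'$ is the next state. Let $g(s,a,q)$ be its average over $b\sim q(\cdot\mid s)$. For every policy $\sigma$ and opponent $q$,

$$V^{\sigma,q}(s)=U(s)-\mathbb E_s\sum_{t\ge0}\gamma^t g(S_t,A_t,q).\tag{3}$$

Indeed, the $t$-th summand has expectation $\mathbb E_s[\gamma^tU(S_t)-\gamma^{t+1}U(S_{t+1})-\gamma^t r(S_t,A_t,B_t)]$, and the terms in $U$ telescope to $U(s)$.

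**Opponent Construction.** Fix $j,k$ and take $U(s)=\frac34H+\frac16s_k$. Then

$$g(s,a,b)+\mathbf 1\{a=b\}=\tfrac34+\tfrac16\big(s_k-\gamma\,\mathbb E[s'_k\mid s,a,b]\big)\in\big[\tfrac7{12},\tfrac{11}{12}\big].\tag{4}$$

In particular, $g(s,s_j,s_j)<0<g(s,s_j,1-s_j)$. Define $q=q_{jk}$ at state $s$ to be the unique mixture of the actions $0$ and $1$ for which

$$g(s,s_j,q)=0.\tag{5}$$

If $a\ne s_j$, each $b$ equals at most one of $a$ and $s_j$. So (4) gives $g(s,a,b)+g(s,s_j,b)\ge\frac7{12}+\frac7{12}-1=\frac16$. Averaging over $b$ and using (5),

$$g(s,a,q)\ge\tfrac16\qquad(a\ne s_j).\tag{6}$$

Thus all summands in (3) are nonnegative, and they all vanish for the policy $\sigma_j$ that plays bit $j$ of the current state. For a general $\sigma$, keep only the summand $t=0$. This yields

$$W^q=V^{\sigma_j,q}=U,\qquad V^{\sigma,q}(s)\le U(s)-\tfrac16\Pr\nolimits_s(A_0\ne s_j).\tag{7}$$

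**Part 1: Best Responses.** The abstraction $s\mapsto(s_j)_{j\in T}$ has $2^{|T|}$ cells. Every $\sigma_j$ with $j\in T$ is constant on these cells, so the loss is zero.

Any abstraction with fewer cells merges two states that differ in some bit $j\in T$. An abstract policy uses the same action distribution at both, so at one of them it misses bit $j$ with probability at least $\frac12$. By (7), its loss against $q_{j1}$ is at least $\frac1{12}$.

**Part 2: Values.** Any two distinct states differ in some bit $k$. For $j\in T$, their values against $q_{jk}$ differ by $\frac16$, by (7). Merging them forces a decoding error of at least $\frac1{12}$. The identity abstraction has error zero.

**Part 3: Equilibrium.** Let the players repeat an equilibrium of the one-shot game $\mathbf 1\{a=b\}$. If $\mathcal A_2\subseteq\mathcal A_1$, both play uniformly on $\mathcal A_2$. Otherwise, Player 1 plays $0$ and Player 2 plays a fixed action outside $\mathcal A_1$. Neither the rewards nor these policies depend on the state, so under any kernel no deviation raises the expected reward of any round. This proves (1).

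**Part 4: Perturbations.** Keep $U$ and $q$, and mark quantities of the perturbed game with tildes. The values of $U$ lie in an interval of length $\frac16$, so (2) gives

$$|\widetilde g-g|\le\zeta+\gamma\eta/6=e/H.$$

Apply (3) in the perturbed game. Replacing $\widetilde g$ by $g$ changes the sum by at most $e$ along every trajectory, and (5) and (6) hold at every state. Hence

$$\widetilde V^{\sigma_j,q}\ge U-e,\qquad \widetilde V^{\sigma,q}(s)\le U(s)+e-\tfrac16\Pr\nolimits_s(A_0\ne s_j),$$

and consequently $\|\widetilde W^q-U\|_\infty\le e$.

In Part 1, the zero loss therefore becomes at most $2e$. The lower bounds in Parts 1 and 2 remain at least $\frac1{12}-2e$, and the identity abstraction still decodes exactly. The profile of Part 3 is an exact equilibrium for the original rewards and the new kernel. After the change of rewards, a deviation gains at most $2H\zeta\le2e$. Thus (1) holds whenever $2e\le\varepsilon<\frac1{12}-2e$. $\square$

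## 5 EXTENSIONS

The proof of the separation is now complete. Appendix A proves three complements. The first shows that decisions and values can be assigned independently.

**Proposition 5.1 (Prescribed Responses and Values).** *Let $r=\mathbf 1\{a=b\}$, with any kernel on any finite $\mathcal S$ of size at least two. For all $\alpha:\mathcal S\to\{0,1\}$ and $\beta:\mathcal S\to[0,1]$, there is an opponent $q$ with $W^q=\frac34H+\frac16\beta$ against which $\alpha(s)$ is the unique optimal action at each state $s$. Moreover, at any tolerance $0\le\varepsilon<\frac1{12}$, every pair in $\{1,\dots,|\mathcal S|\}^2$ equals $(K_{\rm BR}(\mathcal Q),K_{\rm value}(\mathcal Q))$ for some family $\mathcal Q$ of at most $\lceil\log_2|\mathcal S|\rceil$ opponents.*

The original construction uses constant pure opponents, although the original statement does not require them. Our argument also covers that variant.

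**Proposition 5.2 (Constant Pure Opponents).** *If $|\mathcal A_2|>m(m+n_0)$, there are constant-sum rewards in $[0,1]$, depending on $P$ and $\gamma$, for which all conclusions of Theorem 4.1 hold with each $q_{jk}$ a constant pure action.*

At $\varepsilon=1/64$ and $\zeta=0$, Theorem 4.1 allows $\eta\le3/(64\gamma H)$. For its opponents, this order is optimal.

**Proposition 5.3 (Order of the Transition Radius).** *Suppose $\gamma H\ge5$. For the self-loop kernel and the opponents of Theorem 4.1, some perturbation with $\zeta=0$ and $\eta=5/(\gamma H)$ has $K_{\rm value}(\mathcal Q_T)=1$ at tolerance $1/64$.*

## 6 DISCUSSION AND LIMITATIONS

The kernel enters the estimates only through the fact that the expectation of a bit lies in $[0,1]$. Its contribution to (4) is therefore small enough for the opponent to cancel by mixing, however long the horizon.

The construction still depends on the dynamics, because the mixture (5) is computed from $P$ and $\gamma$. Like the original theorem, ours shows that a separating family exists. It does not show that opponents produced by training form one. The bounded-treewidth algorithm of Anonymous (2027) is logically independent of the separation and is not treated here.

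## 7 CONCLUSION

The exponential separation between decision preservation and value reconstruction already occurs in matching pennies, under any transition kernel. One mixing probability per state fixes both the best response and its value, and a single telescoping identity gives the resulting bounds and their robustness.

## A PROOFS OF THE EXTENSIONS

### A.1 Proof of Proposition 5.1 (Prescribed Responses and Values)

Equations (4)–(7) use only that $s_j\in\{0,1\}$ and $s_k\in[0,1]$. Replacing $s_j$ by $\alpha(s)$ and $s_k$ by $\beta(s)$ proves the first claim.

For the second, let $(K_1,K_2)$ be the desired pair and put $d=\lceil\log_2|\mathcal S|\rceil$. Choose maps $x,y:\mathcal S\to\{0,1\}^d$ whose images have sizes $K_1$ and $K_2$. For each $\ell\in[d]$, take the opponent with $\alpha=x_\ell$ and $\beta=y_\ell$. The fibers of $x$ give zero best-response loss, and the fibers of $y$ give zero decoding error. As in Parts 1 and 2, merging states with different $x$ forces a loss of at least $\frac1{12}$, and merging states with different $y$ forces a decoding error of at least $\frac1{12}$. $\square$

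### A.2 Proof of Proposition 5.2 (Constant Pure Opponents)

Here we follow Anonymous (2027) in designing the rewards. Choose distinct actions $b_{jk}\in\mathcal A_2$ and one further action $\perp$. Let $q_{jk}$ always play $b_{jk}$, and set

$$r(s,a,b_{jk})=\tfrac34+\tfrac16\big(s_k-\gamma\,\mathbb E[s'_k\mid s,a,b_{jk}]-\mathbf 1\{a\ne s_j\}\big)\in\big[\tfrac5{12},\tfrac{11}{12}\big].$$

Set $r=0$ against all other actions. With $U=\frac34H+\frac16s_k$, equation (2) gives $g(s,a,q_{jk})=\frac16\mathbf 1\{a\ne s_j\}$, so (5)–(7) hold.

The constant profile $(0,\perp)$ is an equilibrium under every kernel: Player 1 receives $0$ whatever it does, and Player 2 receives the largest possible reward. Parts 1, 2, and 4 now apply unchanged. $\square$

### A.3 Proof of Proposition 5.3 (Order of the Transition Radius)

For self-loops, (5) says that $q_{jk}$ plays $s_j$ with probability $p(s)=\frac34+\frac{s_k}{6H}$. Perturb the kernel by resampling the state uniformly with probability $\eta=5/(\gamma H)\le1$ at each step.

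Actions do not affect these transitions, so playing $s_j$ remains optimal. If $\overline W$ denotes the average of $\widetilde W^{q_{jk}}$ over states, then

$$\widetilde W^{q_{jk}}(s)=p(s)+\gamma(1-\eta)\widetilde W^{q_{jk}}(s)+\gamma\eta\overline W.$$

Thus, for a constant $C$,

$$\widetilde W^{q_{jk}}(s)=C+\frac{s_k}{6(1+\gamma H\eta)}=C+\frac{s_k}{36}.$$

The constant decoder $C+\frac1{72}$ has error $\frac1{72}<\frac1{64}$, so one cell suffices. $\square$
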